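# Action-Free Goal-Conditioned Planning in Stochastic Environments via Forecast Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner learned from state-only data can be shared between robots. In a stochastic environment, however, such data do not show whether a transition was chosen or was luck. We determine what can still be learned, for finite observation spaces and target robots that can reproduce the demonstrators' one-step transition laws.

The one-step laws that the data certify as executable are exactly the mixtures of next-frame forecasts given the past. We therefore use past clips as actions in the dual objective of $f$-advantage regression. Suppose that each clip has $L$ transitions and that the demonstrator's actions are determined by the observed history and one of $K$ unrecorded goals. Given the clip distribution, our planner loses at most $3\sqrt{CH\log K/L}$ in normalized return against every policy with concentrability $C$, where $H$ is the effective horizon. For $C\ge16$, $H\ge3$ and $K\ge4$, we show that every planner whose robot knows its dynamics only at visited states loses $\Omega(\min\{1,\sqrt{CH\log K/L}\})$ on some instance.

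Learning the forecasts from $n$ clips with a realizable finite model class adds an error of order $1/n$. For stationary Markov demonstrators, we also give a polynomial-time tabular algorithm whose required clip length is polynomial in $K$, $C$, $H$ and the inverse accuracy, and independent of the number of states. No result needs action labels, goal labels, demonstrator identities, or rank, separation or mixing conditions.

## 1 Introduction

One attraction of offline goal-conditioned reinforcement learning (GCRL) is the prospect of learning from recordings of other agents. Such recordings show how objects moved, but they rarely contain actions or intentions.

Ma et al. [1] observed that the dual value objective of their algorithm GoFAR needs no actions when transitions are deterministic, because the observed value $V(s')$ then equals the expected next value. They used this to learn a planner in goal space and transfer it to a different robot. In a stochastic environment, the same substitution lets the planner select favorable outcomes of the noise.

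The difficulty is not specific to their objective. Consider an agent that picks one of two doors at random, and an agent that is blown through one of them at random. Their recordings are identical, but only the first can choose its door. This raises the question we study: *how much control can be learned from unlabeled recordings of a stochastic environment?*

Our answer uses the fact that intentions persist. The noise in the next transition is independent of the past, given the state and the action. Anything that the past predicts about the next frame, beyond what the current state predicts, must therefore be mediated by the action. This suggests the objective

$$
\min_{V\ge0}\ (1-\gamma)\,\mathbb E_{\mu_0}[V]+\mathbb E\Big[f_\star\Big(r(s_t)+\gamma\,\mathbb E[V(s_{t+1})\mid s_0,\dots,s_t]-V(s_t)\Big)\Big]. \tag{1}
$$

It is GoFAR's dual objective with the observed next value replaced by its forecast. We call the prefix $(s_0,\dots,s_t)$ a *prompt* and the argument of $f_\star$ its *forecast advantage*. At deployment, the planner selects a prompt that ends in the current state, and the robot reproduces the corresponding forecast.

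This method is sound for every demonstrator, because a forecast is a mixture of real actions. It also gives up little. A hidden goal with $K$ possible values can cause only $\log K$ nats of excess prediction loss over a whole clip, so most forecasts are close to the law of the action that was taken. This holds even when the goal is never identified.

Our contributions are:

1. An exact description of the plans and values that state-only data certify, when the demonstrator is unrestricted (Proposition 4.1).
2. A finite-sample, zero-shot transfer guarantee for the planner derived from (1), with explicit dependence on model error and on the embodiment gap (Theorem 4.2).
3. Upper and lower bounds on the cost of missing labels that match in coverage, horizon, number of goals and clip length (Theorems 4.3 and 4.5). The upper bound becomes horizon-free under stronger coverage and bounded one-step variation of the optimal value.
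4. A polynomial-time tabular algorithm for stationary Markov demonstrators (Theorem 4.6).

## 2 Related Work

**Action-Free Value Learning.** Our starting point is the planner of [1], whose derivation assumes deterministic transitions. Zhu and Zhang [2] prove finite-sample guarantees for a variant of GoFAR. In stochastic environments they use action labels to fit a transition model. Conditioning on outcomes is known to confuse luck with control [3, 4, 5], and the remedies in [3, 4] use recorded actions. Our benchmark is the usual one for labeled offline data, namely every policy with bounded concentrability [6].

**Latent Actions and Mixtures.** Latent action models infer a code from consecutive frames [7, 8], and such a code can absorb noise. The closest theoretical work is that of Schur [9]. It shows that observations of a single behavior policy do not identify latent actions. It recovers them when demonstrator identities are observed and a nonnegative matrix factorization is identifiable. Without identities, one could first unmix the demonstrators, which is possible under rank conditions [10] or under mixing and separation [11]. We aim at control and do not recover the actions. This is why we can dispense with those conditions.

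**Sequential Prediction.** Several of our tools are classical. The entropy of a hidden variable bounds the cumulative loss of predicting without it [12, 13]. The past has served as an instrumental variable in system identification [14], and trajectory-level Hellinger bounds have been used in imitation learning [15]. Our lower bound uses the fact that a mixture of oppositely drifting random walks is itself Markov; see [16] for related constructions. Our tabular analysis uses the max-norm through Grothendieck's inequality, as in [17].

## 3 Problem Formulation

**Source and Data.** The observation space $S$ is finite but may be arbitrarily large. It plays the role of the goal space in [1]. A *source* consists of a finite action set at each state, a kernel $T(\cdot\mid s,a)$, and a demonstrator. The demonstrator may use memory and private randomness, and $s_0$ may be correlated with that randomness. Given this randomness and everything that has happened so far, $s_{t+1}\sim T(\cdot\mid s_t,a_t)$.

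The learner sees $n$ independent clips $(s_0,\dots,s_L)$ with law $P$, and nothing else about the source.

A prompt is a prefix $h=(s_0,\dots,s_t)$ with $0\le t<L$. Its last state is $s(h)$, and its *forecast* is $p_h=P(s_{t+1}=\cdot\mid h)$. Drawing $t$ uniformly gives a distribution $\nu(h)=P(h)/L$ on prompts and a joint distribution $\nu(h,a)$ with the unobserved action. We write $d^O(s,a)$ for the resulting law of $(s_t,a_t)$.

**Tasks.** A goal $g$ specifies a reward $r(s;g)\in[0,1]$. Our guarantees hold goal by goal, so we suppress $g$. A task is a known triple $(r,\mu_0,\gamma)$, and $H=1/(1-\gamma)$. The normalized return of a policy is

$$
J(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t)=\mathbb E_{d^\pi}[r],
$$

where $d^\pi$ is its discounted occupancy from $\mu_0$. Value functions are unnormalized. A stationary source policy is *$C$-covered* if $d^\pi(s,a)\le C\,d^O(s,a)$ for all $(s,a)$. Such a policy may stitch together pieces of many demonstrations.

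**Target Robots.** The source's *menu* at $s$ is $\mathcal U(s)=\operatorname{conv}\{T(\cdot\mid s,a)\}_a$. A target robot has its own nonempty compact convex menus $\mathcal U'(s)\subseteq\Delta(S)$, and it moves by selecting an element of its current menu. It is *capable* if $\mathcal U'(s)\supseteq\mathcal U(s)$ for all $s$.

The robot's knowledge is *local*: it sees $\mathcal U'(s)$ only on reaching $s$. This models a low-level controller that can carry out one-step requests but cannot plan. The planner is computed from the clips and the task, without knowledge of the robot.

Write $\mathrm{Hel}^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. The *embodiment gap* of a robot is

$$
\Gamma=\mathbb E_{(s,a)\sim d^O}\ \min_{\kappa\in\mathcal U'(s)}\mathrm{Hel}^2\big(T(\cdot\mid s,a),\kappa\big).
$$

Capable robots have $\Gamma=0$. Any hidden variable that affects the next frame, such as the source's joint angles or a persistent wind, must be counted as part of $a$. The gap then measures the target's inability to reproduce its effect.

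**Sub-Flows.** Let $X$ be a finite set of options. Option $x$ is available at a state $s(x)$ and has next-state law $p_x$. A *sub-flow* is a function $d:X\to\mathbb R_{\ge0}$ such that

$$
\sum_{x:\,s(x)=s}d(x)\ \le\ (1-\gamma)\mu_0(s)+\gamma\sum_x d(x)\,p_x(s)\qquad\text{for all }s. \tag{2}
$$

Its value is $R(d)=\sum_x d(x)\,r(s(x))$. Constraint (2) is the Bellman flow constraint for an agent that may give up. Summing it over $s$ shows that $\sum_x d(x)\le1$.

## 4 Planning with Forecast Advantages

We first derive the algorithm (Section 4.1) and prove its transfer guarantee (Section 4.2). We then determine the cost of missing labels (Sections 4.3 and 4.4) and treat the tabular case (Section 4.5). Proofs are in Appendix B.

### 4.1 Algorithm

We begin by showing that forecasts are the right action space. Let

$$
\mathcal U^\circ(s)=\operatorname{conv}\{p_h:\ \nu(h)>0,\ s(h)=s\}.
$$

**Proposition 4.1.** *Suppose every state ends some prompt of positive probability. Let $V^\circ$ be the optimal value function for the menus $\mathcal U^\circ$.*

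*(a) Every source with clip law $P$ satisfies $\mathcal U(s)\supseteq\mathcal U^\circ(s)$ for all $s$. Some source with clip law $P$ attains equality at all states.*

*(b) Any capable robot that greedily maximizes the expected next value of $V^\circ$ obtains at least $V^\circ(s)$ from every state $s$. For some source with clip law $P$ and some capable robot, no policy obtains more.*

Thus, for every data distribution, $V^\circ$ is the largest value that can be guaranteed without further assumptions. If the clips form a time-homogeneous Markov chain, each $\mathcal U^\circ(s)$ is a single point and only imitation is certified.

With finite data, the planner should not rely on rare prompts. Fix a coverage parameter $c>0$ and a small $\alpha>0$. Let $f(w)=\alpha w^2/2$ on $[0,8c]$ and $f=+\infty$ elsewhere. Its convex conjugate satisfies $f_\star'(y)=\operatorname{clip}(y/\alpha;\,0,8c)$.

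> **Algorithm 1: Forecast-Advantage Planning**
>
> 1. Fit a model $\widehat P$ of the clips. Let $\hat\nu$ and $\hat p_h$ be its prompt distribution and forecasts.
> 2. With $A_V(h)=r(s(h))+\gamma\,\mathbb E_{\hat p_h}[V]-V(s(h))$, compute
> $$\widehat V\in\arg\min_{V\ge0}\ (1-\gamma)\,\mathbb E_{\mu_0}[V]+\mathbb E_{h\sim\hat\nu}\big[f_\star(A_V(h))\big].$$
> Set $\hat d(h)=\hat\nu(h)\,f_\star'(A_{\widehat V}(h))$.
> 3. At state $s$, draw a prompt ending in $s$ with probability proportional to $\hat d(h)$. The robot executes the element of $\mathcal U'(s)$ closest to $\hat p_h$ in Hellinger distance. If all weights at $s$ vanish, it acts arbitrarily.

As in GoFAR, the steps are run once each, in order, and the second is convex. The prompt in step 3 is drawn afresh at every step and is unrelated to the robot's own past.

### 4.2 Zero-Shot Transfer and Performance Guarantee

The population benchmark for the algorithm is

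$$
J_{\rm past}(c)=\max\{R(d):\ d\text{ is a sub-flow on prompts with laws }p_h,\ \ d\le c\,\nu\}.
$$

In the setting of Proposition 4.1, this equals $(1-\gamma)\mathbb E_{\mu_0}[V^\circ]$ for all sufficiently large $c$.

**Theorem 4.2.** *Suppose $\mathrm{Hel}^2(\widehat P,P)\le\eta$. For every task and every target robot, with embodiment gap $\Gamma$, the return $\widehat J$ of Algorithm 1 satisfies*

$$
\widehat J\ \ge\ J_{\rm past}(c)-29\sqrt{\frac{cH\eta}{L}}-72\,cH\eta-32\sqrt{cH\Gamma}-4\alpha c .
$$

*If $\widehat P$ maximizes the likelihood over a finite class $\mathcal P\ni P$, then with probability at least $1-\delta$ one may take $\eta=\min\{1,\log(|\mathcal P|/\delta)/n\}$.*

The theorem places no restriction on the demonstrator. It needs no explicit pessimism either, because the cap on the weights limits how much the planner can exploit model error.

### 4.3 The Cost of Missing Labels

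It remains to compare prompts with real actions. The relevant quantity is the information per step that the action carries about the next frame, beyond what the past already reveals:

$$
\mathcal I=\mathbb E_{(h,a)\sim\nu}\,\mathrm{KL}\big(T(\cdot\mid s(h),a)\,\|\,p_h\big).
$$

We say that the demonstrator has *$K$ hidden goals* if $a_t=\pi_z(s_0,\dots,s_t)$ for a random $z\in\{1,\dots,K\}$ that is fixed throughout the clip. The policies $\pi_z$ need not be optimal or reach any goal.

Randomized policies can be included by treating each mixed action as an action. The benchmark is then the best covered way of switching among these mixed actions.

**Theorem 4.3.** *For every source and task:*

*(a) Every $C$-covered policy $\pi$ satisfies $J_{\rm past}(2C)\ge J(\pi)-3\sqrt{CH\mathcal I}$.*

*(b) Let $\pi^*$ be a deterministic optimal source policy, with value function $V^*$. Suppose that $d^\pi(s)\le C\,d^O(s,\pi^*(s))$ for all source policies $\pi$ and states $s$. Suppose also that $V^*$ varies by at most $B$ over the possible successors of any one state. Then $J_{\rm past}(C)\ge J(\pi^*)-B\sqrt{C\mathcal I/2}$.*

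*(c) If the demonstrator has $K$ hidden goals, then $\mathcal I\le(\log K)/L$.*

When $P$ is known, a capable robot can execute the maximizing sub-flow directly, and so it loses at most $3\sqrt{CH\log K/L}$. For learned forecasts, we combine the two theorems and use $\eta\le1$.

**Corollary 4.4.** *Suppose that the demonstrator has $K\ge2$ hidden goals, that $P$ belongs to a finite class $\mathcal P$, and that the robot is capable. Run Algorithm 1 with maximum likelihood, $c=2C$ and $\alpha=1/n$. With probability at least $1-\delta$, simultaneously for all tasks and all $C$-covered $\pi$,*

$$
J(\pi)-\widehat J\ \le\ O\!\left(\sqrt{\frac{CH\log K}{L}}+\frac{CH\log(|\mathcal P|/\delta)+C}{n}\right).
$$

The algorithm does not use $K$. Theorem 4.3 has three further consequences.

**Short clips for long tasks.** Under the assumptions of part (b), clips of length $O(CB^2\log K/\varepsilon^2)$ reduce the cost of missing labels to $\varepsilon$, for any horizon.

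**Changing goals.** Suppose the demonstrator follows a schedule with at most $j$ switches among $K$ goals. Treating the schedule as the hidden goal gives $\mathcal I\le(j+1)\log(KL)/L$.

**Data collection.** Every $d^O$ is a convex combination of distributions generated by deterministic demonstrators. By Carathéodory's theorem, $|S||A|$ of them suffice, where $|A|$ bounds the number of actions per state. Hence every coverage pattern can be produced with $\mathcal I\le\log(|S||A|)/L$. Randomizing at every step and randomizing once per clip can give the same law of $(s,a,s')$, although the first may certify only imitation and the second, for long clips, is nearly as useful as labeled data.

### 4.4 A Matching Lower Bound

**Theorem 4.5.** *There is an absolute constant $c_0>0$ with the following property. For all $C\ge16$, $H\ge3$ and integers $K\ge4$, $L\ge1$, there are two sources on a common state space and a task with horizon $H$ such that:*

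1. *each source has two actions and at most $K$ hidden goals, with deterministic stationary Markov policies $\pi_z$;*
2. *each source has a $C$-covered optimal policy;*
3. *the two sources have exactly the same clip law.*

*Let the target robot have the menus of the source. For any planner, even one given the exact clip law, and any execution rule with local knowledge, the expected suboptimality in one of the two sources is at least*

$$
c_0\min\Big\{1,\sqrt{CH\log K/L}\Big\}.
$$

In this range of parameters, the minimax cost of missing labels is therefore

$$
\Theta\Big(\min\big\{1,\sqrt{CH\log K/L}\big\}\Big).
$$

The bound applies to all methods, including those that use hindsight relabeling or cluster the clips. Additional clips do not remove it.

The recordings in the construction are stationary processes, so the same sources can also be recorded for longer. Taking $L=1$, $K=4$ and $C=16$ then gives a separation. Every method that uses only the law of pairs $(s,s')$ has constant suboptimality, however long the recordings are. By Corollary 4.4, the suboptimality of Algorithm 1 tends to zero as their length and number grow.

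### 4.5 A Polynomial-Time Algorithm for Tabular MDPs

Algorithm 1 requires fitting a sequence model and optimizing over its prompts, and we make no efficiency claim for either step. In the tabular case, both can be avoided at the price of longer clips. We keep the observed next frames, as GoFAR does, but restrict the weights so that they cannot single out lucky transitions.

Let $Y_i(s,s')$ count the transitions from $s$ to $s'$ in clip $i$. For a nonnegative matrix $W\in\mathbb R^{n\times S}$, define

$$
F_W(s,s')=\frac1{nL}\sum_{i=1}^nW_{is}\,Y_i(s,s').
$$

For any $F\ge0$, let $d_F(s)=\sum_{s'}F(s,s')$ and

$$
\Psi(F)=\langle r,d_F\rangle-H\,\Big\|d_F-(1-\gamma)\mu_0-\gamma\sum_sF(s,\cdot)\Big\|_1 .
$$

We solve

$$
\max\ \Psi(F_W)\quad\text{subject to}\quad W\ge0,\quad\|W\|_{\max}\le C\sqrt K, \tag{3}
$$

where $\|\cdot\|_{\max}$ is the factorization norm defined in Appendix A. Problem (3) is a bounded semidefinite program of size polynomial in $n$ and $|S|$. For its solution $W$, the plan is $q(\cdot\mid s)=F_W(s,\cdot)/d_{F_W}(s)$, chosen arbitrarily where the denominator vanishes.

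**Theorem 4.6.** *Suppose $a_t=\pi_z(s_t)$ with $z\in\{1,\dots,K\}$. Let a capable robot execute the element of $\mathcal U'(s)$ closest to $q(\cdot\mid s)$ in total variation. Then, for every $C$-covered $\pi$,*

$$
J(\pi)-\mathbb E[\widehat J]\ \le\ 3CH\sqrt{\frac KL}+3H|S|\sqrt{\frac Cn}.
$$

*An additive error in solving (3) adds the same amount to the bound.*

Clips of length $O(C^2H^2K/\varepsilon^2)$ thus suffice for any number of states, even when no clip visits a state twice.

## 5 Conclusion

Action-free planning extends to stochastic environments when observed next values are replaced by forecasts. Forecasts span exactly the behavior that unlabeled data certify. For capable robots and demonstrators with $K$ hidden goals, planning with them attains the optimal worst-case cost of missing labels.

The results are theoretical and have several limits. Persistent hidden features of the environment cannot be told apart from intentions, and they enter the guarantee through $\Gamma$. We have not shown that the estimation terms or the horizon-free bound are tight. Our polynomial-time algorithm needs clip length linear in $K$, and we do not know whether logarithmic dependence can be achieved efficiently.

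# Appendix

## A Additional Technical Background

### A.1 Hellinger Distance

The function $\mathrm{Hel}$ is a metric. Its square is jointly convex and does not increase under marginalization. We use the standard inequalities

$$
\mathrm{TV}^2\le1-(1-\mathrm{Hel}^2)^2\le2\,\mathrm{Hel}^2,\qquad \mathrm{Hel}^2\le\tfrac12\mathrm{KL},\qquad \mathrm{TV}^2\le\tfrac12\mathrm{KL}.
$$

Let $Q$ and $Q'$ be laws of almost surely finite sequences. Then

$$
\mathrm{Hel}^2(Q,Q')=\sum_{y}\sqrt{Q(y)Q'(y)}\ \mathrm{Hel}^2\big(Q(\cdot\mid y),Q'(\cdot\mid y)\big), \tag{4}
$$

where $y$ ranges over unfinished prefixes, including the empty one. Indeed, extending $y$ by one symbol multiplies its contribution to $\sum\sqrt{QQ'}$ by one minus the conditional squared distance. Telescoping over lengths and passing to the limit gives (4).

### A.2 The Max-Norm

The norm $\|W\|_{\max}$ is the infimum of $\max_i\|x_i\|_2\cdot\max_j\|y_j\|_2$ over all representations $W_{ij}=\langle x_i,y_j\rangle$. Its balls are semidefinite representable [17]. Grothendieck's inequality, with Krivine's constant [18], states that for every real matrix $M$,

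$$
\sum_{i,j}W_{ij}M_{ij}\le1.783\,\|W\|_{\max}\max_{\sigma_i,\tau_j\in\{\pm1\}}\sum_{i,j}\sigma_i\tau_jM_{ij}. \tag{5}
$$

## B Proofs

### B.1 Proof of Proposition 4.1

Conditioning on the action gives $p_h=\sum_a\nu(a\mid h)\,T(\cdot\mid s(h),a)\in\mathcal U(s(h))$. This proves the inclusion.

For equality, define a source whose actions at $s$ are the positive-probability prompts ending in $s$, with $T(\cdot\mid s,h)=p_h$. Draw $s_0$ as under $P$, and let the demonstrator play its own history as its action. This source has clip law $P$ and menus $\mathcal U^\circ$.

Let $\kappa$ be the kernel of a capable robot that is greedy for $V^\circ$. Since $\mathcal U'\supseteq\mathcal U^\circ$, we have $r+\gamma\kappa V^\circ\ge V^\circ$. Iterating this inequality shows that the robot's value is at least $V^\circ$. For the source just constructed, the robot with menus $\mathcal U^\circ$ is capable, and its optimal value is $V^\circ$. ∎

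### B.2 A Perturbation Lemma

We need to change the transition laws of a sub-flow while preserving a pointwise bound on its occupancy. Removing excess occupancy state by state could cost an additional factor of $H$. We instead stop a trajectory when its likelihood ratio becomes large.

**Lemma B.1.** *Let $d$ be a sub-flow for laws $(p_x)$. Let $(p'_x)$ be other laws, and let $Z\subseteq X$. Put*

$$
E=H\sum_{x\notin Z}d(x)\,\mathrm{Hel}^2(p_x,p'_x).
$$

*There is a sub-flow $d'$ for $(p'_x)$ with $d'\le2d$, with $d'=0$ on $Z$, and with*

$$
R(d')\ge R(d)-H\,d(Z)-4\sqrt E.
$$

*Moreover, under $(p'_x)$, the policy that selects among the available options with probability proportional to $d$ has return at least $R(d')$.*

*Proof.* Let $\iota(s)$ denote the right side of (2). Consider the following process, started from $\mu_0$. At state $s$, it selects an available option $x$ with probability $d(x)/\iota(s)$, and otherwise quits with payoff zero. It always quits if $\iota(s)=0$. Having selected $x$, it ends with payoff $r(s)$ with probability $1-\gamma$, and otherwise moves according to $p_x$.

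The expected visit counts $v$ satisfy

$$
v=\mu_0+\gamma\sum_xv(s(x))\frac{d(x)}{\iota(s(x))}\,p_x,
$$

with $0/0=0$. The right side is an $\ell_1$ contraction in $v$, and $v=H\iota$ is a solution. Thus $x$ is used $Hd(x)$ times in expectation, and the expected payoff is $R(d)$.

We add two quitting rules. First, the process quits instead of using an option in $Z$. This lowers the expected payoff by at most $Hd(Z)$. Second, it maintains the product $\Lambda$ of the ratios $p'_x(s')/p_x(s')$ over its past moves, and quits on arrival as soon as $\Lambda>2$. A zero denominator gives $\Lambda=\infty$.

Let $Q$ be the path law with both rules. Let $Q'$ be the law with the same selection probabilities and rules, but with moves drawn from $p'$. Every prefix $y$ at which the process has not quit satisfies $Q'(y)\le2Q(y)$.

Define $Hd'(x)$ as the expected number of uses of $x$ under $Q'$. Then $d'\le2d$, and $d'=0$ on $Z$. The number of uses of options at a state is at most the number of arrivals there, so $d'$ is a sub-flow for $p'$. The expected payoff under $Q'$ is $R(d')$.

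The conditional laws of $Q$ and $Q'$ differ only at moves. Hence (4) gives $\mathrm{Hel}^2(Q,Q')\le\sqrt2\,E$, and so $\mathrm{TV}(Q,Q')\le2\sqrt E$.

Let $\mathcal E$ be the event that the second rule is triggered. Since $Q'(\mathcal E)\ge2Q(\mathcal E)$, we have $Q(\mathcal E)\le\mathrm{TV}(Q,Q')$. Payoffs lie in $[0,1]$, and therefore

$$
R(d')\ge R(d)-Hd(Z)-Q(\mathcal E)-\mathrm{TV}(Q,Q')\ge R(d)-Hd(Z)-4\sqrt E.
$$

Finally, $Q'$ is a geometrically stopped run of the stated policy, with additional quits that pay zero. Since $r\ge0$, the return of that policy is at least $R(d')$. ∎

With $p'=p$ and $Z=\varnothing$, the lemma shows in particular that every sub-flow $d$ can be executed with return at least $R(d)$.

### B.3 Proof of Theorem 4.2

**Duality.** Consider maximizing

$$
\sum_h\hat\nu(h)\Big[w(h)\,r(s(h))-\frac\alpha2w(h)^2\Big] \tag{6}
$$

over $0\le w\le8c$, subject to $w\hat\nu$ being a sub-flow for $(\hat p_h)$. This is a feasible concave program with linear constraints, so strong duality holds and the dual optimum is attained.

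With multipliers $V\ge0$ for (2), the Lagrangian is $(1-\gamma)\mathbb E_{\mu_0}[V]+\mathbb E_{\hat\nu}[wA_V-f(w)]$. Maximizing over $w$ gives the objective in step 2. By strict concavity, the maximizer is unique on the support of $\hat\nu$. Thus $\hat d/\hat\nu$ solves (6).

Every feasible $w$ has $\mathbb E_{\hat\nu}[w]\le1$, so its penalty is at most $4\alpha c$. It follows that

$$
R(\hat d)\ge R(d')-4\alpha c\quad\text{for every sub-flow }d'\le8c\,\hat\nu\text{ for }(\hat p_h). \tag{7}
$$

**From clips to frames.** Let $G$ be the set of prompts with $\nu(h)>0$ and $\tfrac14\le\hat\nu(h)/\nu(h)\le4$. For $h\in G$, put $e(h)=\mathrm{Hel}^2(p_h,\hat p_h)$.

Outside $G$, we have $\max(\nu,\hat\nu)\le4(\sqrt\nu-\sqrt{\hat\nu})^2$. For each prompt length, the two prefix laws have squared Hellinger distance at most $\eta$. Averaging over lengths gives

$$
\sum_{h\notin G}\max(\nu,\hat\nu)(h)\le8\eta. \tag{8}
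$$

On $G$, we have $\max(\nu,\hat\nu)\le2\sqrt{\nu\hat\nu}$. Identity (4) therefore gives

$$
\sum_{h\in G}\max(\nu,\hat\nu)(h)\,e(h)\le2\eta/L. \tag{9}
$$

**The model contains a good plan.** Let $d\le c\nu$ attain $J_{\rm past}(c)$. Apply Lemma B.1 with $Z=G^c$ and $p'_h=\hat p_h$. The resulting sub-flow vanishes outside $G$, and on $G$ it satisfies $d'\le2c\nu\le8c\hat\nu$. By (7), (8) and (9),

$$
R(\hat d)\ge J_{\rm past}(c)-8cH\eta-4\sqrt{2cH\eta/L}-4\alpha c. \tag{10}
$$

**The robot can execute the plan.** Let $\kappa_h$ be the robot's response to $\hat p_h$, and let

$$
\zeta(h)=\min_{\kappa\in\mathcal U'(s(h))}\mathrm{Hel}^2(p_h,\kappa).
$$

The squared Hellinger distance to a convex set is a convex function. Since $p_h$ is the conditional mean of $T(\cdot\mid s(h),a)$, Jensen's inequality gives $\mathbb E_\nu[\zeta]\le\Gamma$.

On $G$, the triangle inequality gives $\mathrm{Hel}^2(\hat p_h,\kappa_h)\le2e(h)+2\zeta(h)$. Using $\hat d\le8c\hat\nu$, inequality (9), and $\hat\nu\le4\nu$ on $G$, we obtain

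$$
\sum_{h\in G}\hat d(h)\,\mathrm{Hel}^2(\hat p_h,\kappa_h)\le32c\eta/L+64c\Gamma .
$$

Also, $\hat d(G^c)\le64c\eta$ by (8). Apply Lemma B.1 to $\hat d$, with $Z=G^c$ and new laws $\kappa_h$. Its last assertion gives

$$
\widehat J\ge R(\hat d)-64cH\eta-4\sqrt{32cH\eta/L}-32\sqrt{cH\Gamma}.
$$

Together with (10) and $4\sqrt2+4\sqrt{32}<29$, this proves the bound.

**Maximum likelihood.** Fix $P'\in\mathcal P$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that the likelihood of $P'$ is at least that of $P$ is at most

$$
\big(1-\mathrm{Hel}^2(P',P)\big)^n\le e^{-n\,\mathrm{Hel}^2(P',P)}.
$$

A union bound over the models with $\mathrm{Hel}^2(P',P)>\eta$ completes the proof. ∎

### B.4 Proof of Theorem 4.3

**(a)** Let $w=d^\pi/d^O\le C$ on the support of $d^O$. Take the pairs $(h,a)$ in the support of $\nu$ as options, with laws $T(\cdot\mid s(h),a)$. Set $d(h,a)=w(s(h),a)\,\nu(h,a)$. Summing over the prompts that end in $s$ gives $d^\pi(s,a)$. Thus $d$ is a sub-flow with $R(d)=J(\pi)$.

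Apply Lemma B.1 with $Z=\varnothing$ and $p'_{(h,a)}=p_h$. Since $\mathrm{Hel}^2\le\mathrm{KL}/2$, we have $E\le CH\mathcal I/2$. The new laws do not depend on $a$. Hence $\sum_ad'(h,a)$ is a sub-flow on prompts, and it is at most $2C\nu(h)$. Its value is at least

$$
J(\pi)-4\sqrt{CH\mathcal I/2}\ \ge\ J(\pi)-3\sqrt{CH\mathcal I}.
$$

**(b)** Define a source policy $\tilde\pi$ as follows. At state $s$, it draws $h$ from $\nu$ conditioned on $s(h)=s$ and $a=\pi^*(s)$, and then executes the mixed action with law $p_h$. By the coverage assumption, the conditioning event has positive probability at every reachable state.

The occupancy $\tilde d$ of this policy on prompts is a sub-flow of total mass one, and

$$
\tilde d(h)=d^{\tilde\pi}(s)\,\frac{\nu(h,\pi^*(s))}{d^O(s,\pi^*(s))}\le C\,\nu(h,\pi^*(s))\le C\,\nu(h),\qquad s=s(h).
$$

Thus $J_{\rm past}(C)\ge J(\tilde\pi)$. Write $T_h^*=T(\cdot\mid s(h),\pi^*(s(h)))$. The performance difference identity, followed by the Cauchy–Schwarz and Pinsker inequalities, gives

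$$
\begin{aligned}
J(\pi^*)-J(\tilde\pi)&=\gamma\sum_h\tilde d(h)\,\big(\mathbb E_{T_h^*}[V^*]-\mathbb E_{p_h}[V^*]\big)\le B\sum_h\tilde d(h)\,\mathrm{TV}(T_h^*,p_h)\\
&\le B\Big(\tfrac12\sum_h\tilde d(h)\,\mathrm{KL}(T_h^*\|p_h)\Big)^{1/2}\le B\sqrt{C\mathcal I/2}.
\end{aligned}
$$

**(c)** Given $z$ and $s_0,\dots,s_t$, the next frame has law $T(\cdot\mid s_t,a_t)$. By the chain rule for mutual information,

$$
L\,\mathcal I=\sum_{t<L}I(z;s_{t+1}\mid s_0,\dots,s_t)=I(z;s_1,\dots,s_L\mid s_0)\le\log K.\qquad∎
$$

### B.5 Proof of Theorem 4.5

The environment has two branches. In one, the agent controls the drift of a random walk. In the other, the walk is uncontrolled, but it looks exactly like a walk steered by a hidden bit. The two sources differ in which branch is controlled.

**Parameters.** Let $k$ be a power of three with $H/9\le k\le H/3$. Then $k$ is odd and $2k+1\le H$. Put

$$
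m=\lfloor\log_2K\rfloor-1,\qquad u=\Big\lceil\frac{32L}{Cm(2k+1)}\Big\rceil,\qquad\beta=\frac1{2\sqrt{uk}} .
$$

Let $P_\pm$ be the law of independent signs with mean $\pm\beta$. Under the equal mixture of $P_+$ and $P_-$, the posterior probability of $P_+$ depends only on the sum $x$ of the observed signs. It equals

$$
\theta(x)=\frac{\rho^x}{1+\rho^x},\qquad\rho=\frac{1+\beta}{1-\beta}.
$$

**The sources.** A *round* consists of one decision step, $k$ walking steps and $k$ payoff steps. A *block* consists of $u$ rounds. A *cycle* consists of $m$ blocks followed by $L+1$ idle steps. Cycles have length $N=mu(2k+1)+L+1$ and repeat forever.

The state records:

- the clock modulo $N$;
- the branch $b\in\{\pm1\}$, which is blank at decision and idle steps;
- the sum $x$ of the increments so far in the current block;
- the sum $y$ of the increments so far in the current round.

The sums are reset at the start of each block and round, respectively, and both are zero at idle steps.

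Actions are signs. At a decision step, the action sets $b$. At a walking step of source $\omega\in\{\pm1\}$, the increment is a sign with mean

$$
a\beta\quad\text{if }b=\omega,\qquad\qquad\beta\,(2\theta(x)-1)\quad\text{if }b\ne\omega.
$$

Actions have no effect elsewhere. The reward is one at payoff steps with $y>0$, and zero otherwise.

The hidden goal is a uniform vector $(z_0,\dots,z_m)$ of signs, so it takes at most $K$ values. The demonstrator plays $z_0$ at decision steps, $z_i$ at the walking steps of block $i$, and $+1$ elsewhere. It starts at clock zero, and recording begins at an independent uniform time in $\{0,\dots,N-1\}$. The recorded process is stationary.

**The clip laws agree.** Condition on $z_0$ and on the starting time. Because of the idle steps, a clip meets at most one occurrence of each block. Its frames are functions of the increments in those occurrences.

If $z_0=\omega$, these increment sequences are independent with law $\frac12(P_++P_-)$, because they use distinct bits $z_i$. If $z_0\ne\omega$, they have the same joint law, because $\beta(2\theta(x)-1)$ is the predictive mean of that mixture. Hence the clip law does not depend on $\omega$.

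**The task and its optimal policy.** To sample from $\mu_0$, choose one of the $mu$ rounds uniformly and start at its decision step. If $j$ rounds precede it in its block, draw $x$ as the sum of $jk$ signs from $P_+$. This distribution does not depend on $\omega$.

Let $\pi_\omega$ play $\omega$ at decision steps and $+1$ elsewhere. Let $q_\pm$ be the probability that $k$ signs from $P_\pm$ have a positive sum. Under any policy, each increment has conditional mean at most $\beta$. By a monotone coupling, each round ends with $y>0$ with probability at most $q_+$. The policy $\pi_\omega$ attains this probability in every round, so it is optimal.

**Coverage.** At a given clock value, the state-action law of $\pi_\omega$ is that of the demonstrator conditioned on $z_0=\omega$ and on $z_i=+1$ for the current block. This event has probability at least $1/4$.

The data give each clock value mass $1/N$. The possible starting clocks under $\mu_0$ are at least $2k+1$ apart around the cycle. The discounted mass of a clock value under $\pi_\omega$ is therefore at most

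$$
\frac1{mu}\cdot\frac{1-\gamma}{1-\gamma^{2k+1}}\le\frac{2}{mu(2k+1)},
$$

where we used $1-\gamma^j\ge j/(2H)$ for $j\le H$. It follows that

$$
\frac{d^{\pi_\omega}}{d^O}\le\frac{8N}{mu(2k+1)}\le8+\frac{16L}{mu(2k+1)}\le8+\frac C2\le C .
$$

**Loss in the first round.** The clip law, the task and the initial menu are identical in the two sources. Given the initial state, the first branch chosen thus has the same distribution in both. The probabilities of choosing the uncontrolled branch in the two sources sum to one.

In that branch, starting from sum $x$, the next $k$ increments have law $\theta(x)P_++(1-\theta(x))P_-$. The success probability falls short of $q_+$ by $(1-\theta(x))(q_+-q_-)$. No later round can compensate, since $q_+$ is the maximum in every round. We bound the factors in this loss in turn.

First, the payoff steps of the first round have discounted weight at least $(k/H)\gamma^{2k}\ge\frac19\cdot\frac13$.

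Second, on sequences of length $jk\le uk$, we have $\mathrm{TV}(P_+,P_-)^2\le1-(1-\beta^2)^{jk}\le1/4$. Summing over such sequences,

$$
\mathbb E_{P_+}[1-\theta(x)]=\sum\frac{P_+P_-}{P_++P_-}\ge\frac12\big(1-\mathrm{TV}(P_+,P_-)\big)\ge\frac14 .
$$

Third, write $k=2\ell+1$. The derivative of $\Pr(\mathrm{Bin}(k,p)>\ell)$ in $p$ is $k\binom{2\ell}{\ell}(p(1-p))^\ell$. We have $\binom{2\ell}{\ell}4^{-\ell}\ge1/\sqrt{2k}$ and $(1-\beta^2)^\ell\ge7/8$. Integrating over $p\in[\frac{1-\beta}2,\frac{1+\beta}2]$ gives

$$
q_+-q_-\ge\frac{\beta\sqrt k}2=\frac1{4\sqrt u}.
$$

The suboptimalities in the two sources therefore sum to at least $1/(432\sqrt u)$. Finally, $u\le1+144L/(CmH)$ and $m\ge(\log K)/3$, which proves the theorem. ∎

### B.6 Proof of Theorem 4.6

We may assume $n\ge|S|^2$, since otherwise the bound exceeds one. Let $z_i$ be the hidden goal of clip $i$, and let $N_{is}=\sum_{s'}Y_i(s,s')$. Define

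$$
\Xi_{is}=Y_i(s,\cdot)-N_{is}\,T(\cdot\mid s,\pi_{z_i}(s)),\qquad
\xi=\sup_W\frac1{nL}\sum_s\Big\|\sum_iW_{is}\,\Xi_{is}\Big\|_1,
$$

where the supremum is over the feasible set of (3).

**Feasible weights cannot select luck.** Write the sum of $\ell_1$ norms as a maximum over sign vectors $v_s\in\{\pm1\}^S$. Apply (5) with $M_{is}=\langle v_s,\Xi_{is}\rangle$, and absorb the column signs into the $v_s$. This gives

$$
\xi\le\frac{1.783\,C\sqrt K}{nL}\max_{\sigma,v}\sum_{i,s}\sigma_i\langle v_s,\Xi_{is}\rangle .
$$

For fixed $\sigma$ and $v$, the last sum is a martingale with one increment per recorded transition. Conditionally on the past, each increment lies in an interval of length two. By Hoeffding's lemma, the sum is sub-Gaussian with variance proxy $nL$.

There are $2^{n+|S|^2}\le4^n$ choices of $(\sigma,v)$. The expected maximum is thus at most $\sqrt{2nL\cdot n\log4}$, and

$$
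\mathbb E[\xi]\le3C\sqrt{K/L}. \tag{11}
$$

**Execution.** Let $\kappa$ be any kernel, with occupancy $d^\kappa$, and let $d$ be any vector. Then

$$
d-d^\kappa=(I-\gamma\kappa^\top)^{-1}\big(d-(1-\gamma)\mu_0-\gamma\kappa^\top d\big),
$$

and the inverse has $\ell_1$ operator norm at most $H$. Take $d=d_{F_W}$, and let $\kappa$ be the robot's kernel. We obtain

$$
\widehat J\ge\Psi(F_W)-H\sum_sd(s)\,\|q(\cdot\mid s)-\kappa(\cdot\mid s)\|_1 .
$$

When $d(s)>0$, the law

$$
\frac1{nL\,d(s)}\sum_iW_{is}N_{is}\,T(\cdot\mid s,\pi_{z_i}(s))
$$

belongs to $\mathcal U(s)\subseteq\mathcal U'(s)$. It differs from $q(\cdot\mid s)$ by $\sum_iW_{is}\Xi_{is}/(nL\,d(s))$. Since the robot chooses the closest element of its menu,

$$
\widehat J\ge\Psi(F_W)-H\xi. \tag{12}
$$

**Comparison.** Let $w=d^\pi/d^O\le C$, with $w=0$ outside the support of $d^O$. Put $W^*_{is}=w(s,\pi_{z_i}(s))$. This entry is the inner product of the unit vector $e_{z_i}\in\mathbb R^K$ with the vector $(w(s,\pi_z(s)))_{z\le K}$, whose norm is at most $C\sqrt K$. Hence $W^*$ is feasible.

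The matrix $F_{W^*}$ is an average of $n$ independent matrices with entries in $[0,C]$ and mean

$$
F^*(s,s')=\sum_ad^\pi(s,a)\,T(s'\mid s,a).
$$

Each entry of a summand has variance at most $CF^*(s,s')$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|F_{W^*}-F^*\|_1\le\sum_{s,s'}\sqrt{CF^*(s,s')/n}\le|S|\sqrt{C/n}.
$$

The function $\Psi$ is $3H$-Lipschitz in the entrywise $\ell_1$ norm, and $\Psi(F^*)=J(\pi)$. The expected optimal value of (3) is therefore at least $J(\pi)-3H|S|\sqrt{C/n}$. Combining this with (11) and (12) proves the bound. Inequality (12) holds for every feasible $W$, which gives the statement about optimization error. ∎
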